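# Matrix-Free Parallel Backpropagation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backpropagation through $q$ layers takes $q$ sequential rounds, a property known as backward locking. Parallel scans remove the lock by forming the Jacobians of the layers. We determine what can be achieved without them, by arbitrary adaptive randomized algorithms that use Jacobian-vector products (tangents) and vector-Jacobian products (adjoints). At width $n$, every round saved costs $\Omega(n)$ products, even for a constant-factor approximation of the gradient. The cost of an exact gradient is asymptotically $n$ products per round saved. With a fraction $\rho$ of this budget and $R$ rounds, the recoverable share of the gradient decays like $\rho^{\lceil (q-R)/2R\rceil}$. A mixed-mode bracketing of the Jacobian chain attains this exponent, which adjoints alone cannot do in general. For variable widths, a dynamic program gives the optimal cost of exact gradients up to constant factors in work and rounds.

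## 1 Introduction

This paper applies matrix-free Jacobian chaining [18] to the backward locking problem of deep learning [13]. A layer cannot start its backward pass until all later layers have finished theirs. The dependence disappears if all Jacobians are formed and multiplied by a parallel scan [7, 15, 19, 23], but this multiplies the work by the width. Fagnou et al. [10] identify that cost as the obstacle for large models. Cheaper proposals use synthetic gradients [13], multigrid in depth [12], diagonal Jacobians [11], iteration along residual connections [10], or narrow interfaces built into the network [14]. The question left open is whether some general method recovers the gradient, even roughly, in fewer rounds without paying for the width. We answer it negatively for black-box layers and give the trade-off.

Our starting point is Naumann's observation [18] that a chain is often best evaluated by splitting it, preaccumulating subchains with tangents and adjoints, and multiplying the results. He minimizes sequential cost over such bracketings, and their scheduling is studied in [16]. We show that bracketings of this kind, combined with the random projections of randomized differentiation [2, 21], are optimal among all parallel algorithms in the senses stated below.

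The closest lower bound known to us concerns parallel pointer chasing through random permutations [4, Lemma 76]. It does not transfer, because a single real matrix-vector product reveals an entire permutation matrix. Our first lemma is a two-sided form of the hidden Haar theorem [8], which belongs to the hidden random matrix method [3, 22]. Round lower bounds are also known for convex optimization [20], pipelined optimization [6] and Hamiltonian simulation [5]. We know of no earlier bound that relates the work, rounds and accuracy of a single gradient evaluation.

The rest of this section fixes notation and states the main result. Section 2 formulates the problem and gives the algorithm. Sections 3 and 4 prove the lower bounds for limited work and limited rounds. Section 5 treats variable widths, Section 6 applies the results to residual networks, and Section 7 discusses their scope.

Let $F=F_q\circ\dots\circ F_1$ have layers of width $n$. The forward pass is complete, and the loss supplies a unit vector $u_0$. We number the layers in the order in which backpropagation visits them:
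$$
U_j=(F'_{q+1-j})^T,\qquad u_j=U_ju_{j-1},\qquad g=u_q .
$$
The vector $g$ is the gradient with respect to the input. An *adjoint call* on layer $j$ returns $U_jb$ for a chosen vector $b$. A *tangent call* returns $U_j^Ta$ for a chosen vector $a$. We write $U_{j,i}=U_j\cdots U_{i+1}$, with $U_{i,i}=I$. *Cut* $i$ is the position after layer $i$.

An *$(R,K)$-schedule* makes at most $K$ calls in $R$ rounds and outputs an estimate $\hat g$. The calls of one round may be any measurable function of earlier answers and private randomness. All other arithmetic and memory are free. For $1\le R<q$ define
$$
\alpha=1-\inf_{\text{schedules}}\ \sup_{\|U_1\|,\dots,\|U_q\|\le1}\mathbb E\|\hat g-g\|^2,
\qquad
\rho=\frac{K}{n(q-R)},\qquad m=\frac{q-R}{2R}.
$$
The exact gradient corresponds to $\alpha=1$, and the output $\hat g=0$ already achieves $\alpha=0$.

**Main result.** *For $2q\le K\le n(q-R)$,*
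$$
(\rho/4)^{\lceil m\rceil}\ \le\ \alpha\ \le\ \min\big\{\,4\rho,\ (1200\rho)^{m},\ (44R\rho)^{\lceil m\rceil}\,\big\}. \tag{1}
$$
*For fixed $q,R,\rho$ and $n\to\infty$, we have $\limsup\alpha\le\rho$, and $\alpha\to\rho$ if $q\le3R$.*

The exponent of $\rho$ is therefore exactly $\lceil m\rceil$. For integer $m$, the base is also determined up to an absolute constant.

## 2 Matrix-Free Parallel Backpropagation

The MATRIX-FREE PARALLEL BACKPROPAGATION problem reads as follows. Given tangents and adjoints of all layers and budgets $R$ and $K$, find an $(R,K)$-schedule with the least worst-case mean squared error.

Consider the block of layers $i+1,\dots,j$, an *anchor* cut $c$ with $i\le c\le j$, and $Y\in\mathbb R^{n\times k}$. Adjoints propagate $Y$ from $c$ to $j$. At the same time, tangents propagate it from $c$ to $i$. This gives
$$
(U_{j,c}Y)\,(U_{c,i}^TY)^T=U_{j,c}\,YY^T\,U_{c,i} \tag{2}
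$$
with $k(j-i)$ calls in $\max\{j-c,\,c-i\}$ rounds. For $Y=I$, this is the mixed-mode preaccumulation of [18].

**Example.** Let $q=3$ and $R=1$. One round of $2k+1$ calls yields
$$
\hat g=(U_3Y)(U_2^TY)^T(U_1u_0).
$$
A single projection $YY^T$ serves two layers. Using only adjoints, the same construction needs one projection per layer.

**Theorem 2.1.** *Let $K\ge q$ and $k=\min\{n,\lfloor(K-R)/(q-R)\rfloor\}$. Then $\alpha\ge(k/n)^{\lceil m\rceil}$.*

*Proof.* Compute $u_R$ by ordinary backpropagation. Partition the other $q-R$ layers into $\lceil m\rceil$ blocks of at most $2R$ layers. Anchor each block so that at most $R$ of its layers lie on either side. Evaluate (2) for all blocks concurrently, with independent matrices $Y$ consisting of $k$ distinct, uniformly chosen columns of $I$. Apply the resulting factors to $u_R$ in order. This takes $R$ rounds and $R+k(q-R)\le K$ calls.

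Let $\beta=k/n$ and $\Pi=YY^T$, so that $\mathbb E\Pi=\beta I$. Compare the running estimate $y$ with the true vector $u$. A layer does not increase their distance. At an anchor, $\Pi$ is independent of $y$, and
$$
\mathbb E\|u-\Pi y\|^2=\beta\,\mathbb E\|u-y\|^2+(1-\beta)\|u\|^2\le\beta\,\mathbb E\|u-y\|^2+1-\beta .
$$
After $\lceil m\rceil$ anchors, the error is at most $1-\beta^{\lceil m\rceil}$. ∎

If $2q\le K\le n(q-R)$, then $k\ge K/(4(q-R))$. This proves the left side of (1).

For the lower bounds, let $U_1,\dots,U_q$ be independent Haar orthogonal matrices. They are the Jacobians of a linear network at input zero, where the forward pass reveals nothing. Further evaluations of a layer are tangent calls in this network. We condition on the private randomness of the schedule.

Split every round into an *adjoint step* followed by a *tangent step*. The *history* consists of everything revealed so far. Let $P_j$ project onto the orthogonal complement of the span of all adjoint arguments and tangent results of layer $j$. Put
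$$
M_j=U_j(I-P_j),\qquad H_j=U_jP_j,\qquad Q_j=U_jP_jU_j^T,\qquad d_j=\operatorname{rank}P_j .
$$
The history determines $M_j$, $P_j$ and $Q_j$, and
$$
M_j^TM_j=I-P_j,\qquad M_jM_j^T=I-Q_j .
$$
An adjoint step selects orthogonal projectors $B_j\preceq P_j$. A tangent step selects orthogonal projectors $A_j\preceq Q_j$. With primes denoting values after the step, the updates are
$$
\begin{aligned}
\text{adjoint:}\quad&M_j'=M_j+H_jB_j,&P_j'&=P_j-B_j,&Q_j'&=H_jP_j'H_j^T,\\
\text{tangent:}\quad&M_j'=M_j+A_jH_j,&Q_j'&=Q_j-A_j,&P_j'&=H_j^TQ_j'H_j .
\end{aligned}\tag{3}
$$

We reveal some additional information, which can only help the schedule. Fix $\kappa\in(0,1)$. Whenever a step would raise $\operatorname{rank}M_j$ above $\kappa n$, we take $B_j=P_j$ or $A_j=Q_j$ instead. Each layer is then either *complete*, with $d_j=0$, or *open*, with $d_j\ge(1-\kappa)n$.

Let $r_s$ be the sum of the ranks of the projectors selected in step $s$. It is determined before that step. A complete layer has received more than $\kappa n$ calls. Hence, if $N$ is the number of calls made,
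$$
\sum_sr_s\le N/\kappa . \tag{4}
$$

**Lemma 2.2.** *Given the history, the $H_j$ are independent. Each is uniformly distributed over the isometries from $\operatorname{range}P_j$ onto $\operatorname{range}Q_j$, extended by zero. For open $j$ and fixed symmetric $X$, conditionally on the history,*
$$
\mathbb EH_j=0,\qquad \mathbb E\,H_jXH_j^T=\frac{\operatorname{tr}(P_jX)}{d_j}Q_j,\qquad \mathbb E\,H_j^TXH_j=\frac{\operatorname{tr}(Q_jX)}{d_j}P_j. \tag{5}
$$

*Proof.* We use induction over the steps. Given the history, the selected projectors are fixed. A step reveals, separately for each $j$, the restriction of $H_j$ or $H_j^T$ to a fixed subspace. Conditioning on these restrictions preserves independence. Each remaining isometry is uniform, since its law is invariant under orthogonal maps of the remaining subspace.

The means in (5) are invariant under orthogonal maps of the respective ranges. The first is therefore zero, and the other two are multiples of $Q_j$ and $P_j$. Taking traces gives the multiples. ∎

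Write $M_{j,i}=M_j\cdots M_{i+1}$. By Lemma 2.2, the posterior mean of $u_j$ is $x_j=M_{j,0}u_0$. Every estimate $\hat u_j$ thus has mean squared error at least $1-\mathbb E\|x_j\|^2$. In particular,
$$
\alpha\le\sup_{\text{schedules}}\mathbb E\|x_q\|^2. \tag{6}
$$
Substituting $Q_i=I-M_iM_i^T$ gives the telescoping bound
$$
\sum_{i=1}^jM_{j,i}Q_iM_{j,i}^T=I-M_{j,0}M_{j,0}^T\preceq I. \tag{7}
$$

## 3 Limited-Work Parallel Backpropagation

Ordinary backpropagation obtains $u_1,\dots,u_R$ in $R$ rounds. The LIMITED-WORK problem asks how much $K$ calls can reveal about the remaining $q-R$ vectors.

**Theorem 3.1.** *Every $(R,K)$-schedule satisfies*
$$
\sum_{j>R}\mathbb E\|x_j\|^2\le\frac{4K}{n}.
$$
*If $\eta=(q^2R^2/n)^{1/5}\le1/2$, the sum is also at most $(1+14\eta)(K+qR)/n$.*

For open $j$, let
$$
\mu_j=\mathbb E\big[\|P_ju_{j-1}\|^2\mid\text{history}\big]/d_j .
$$
Put $\mu_j=0$ for complete $j$, and $\mu=\max_j\mu_j$. Then $\mu\le1/((1-\kappa)n)$.

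**Lemma 3.2.** *Consider any sequence of steps, $R<q$ of which are adjoint steps. Let $\mu^{(s)}$ be the value of $\mu$ before step $s$. At the end,*
$$
\sum_{j>R}\mathbb E\|M_ju_{j-1}\|^2\le\mathbb E\sum_s\mu^{(s)}r_s .
$$

*Proof.* Let $\Sigma_j=\mathbb E[u_ju_j^T\mid\text{history}]$. Lemma 2.2 gives
$$
\Sigma_j=M_j\Sigma_{j-1}M_j^T+\mu_jQ_j .
$$
Unrolling this recurrence and applying (7) yields
$$
\Sigma_j\preceq x_jx_j^T+\mu I. \tag{8}
$$
Put $\sigma_j=\mathbb E\|M_ju_{j-1}\|^2$. By Jensen's inequality, $\sigma_j\ge\mathbb E\|x_j\|^2$. We track $\Phi=\sum_{j>t}\sigma_j$, where $t$ is the number of adjoint steps made so far. Initially $\Phi=0$.

*Tangent step.* The value $\sigma_j$ grows by $\mathbb E\|A_ju_j\|^2$. Since $A_jx_j=0$, inequality (8) bounds this by $\mathbb E[\mu\operatorname{rank}A_j]$. So $\Phi$ grows by at most $\mathbb E[\mu r_s]$.

*Adjoint step.* The value $\sigma_j$ grows by
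$$
\mathbb E\|B_ju_{j-1}\|^2\le\mathbb E\big[\|P_jx_{j-1}\|^2+\mu\operatorname{rank}B_j\big].
$$
Here $\|P_jx_{j-1}\|^2=\|x_{j-1}\|^2-\|x_j\|^2$. Summed over $j\ge t+2$, these terms contribute at most $\mathbb E\|x_{t+1}\|^2$. The term $\sigma_{t+1}\ge\mathbb E\|x_{t+1}\|^2$ leaves $\Phi$ in the same step. So again $\Phi$ grows by at most $\mathbb E[\mu r_s]$. ∎

*Proof of Theorem 3.1.* For the first claim, take $\kappa=1/2$. Then $\mu\le2/n$ and $\sum_sr_s\le2K$, and Lemma 3.2 applies.

For the second claim, take $\kappa=1-\eta$. In every adjoint step, add a call on each layer $j$ with the current $x_{j-1}$ as its argument. There are now at most $K+qR$ calls. We show that $\mu$ stays close to its initial value $1/n$.

Fix the history before a step. It determines the ranks $d'_j$. For each layer that remains open, let $Y_j=\|P_j'u_{j-1}\|^2=\|Q_j'u_j\|^2$. Then
$$
\mu_j'=\mathbb E[Y_j\mid\text{new history}]/d_j' .
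$$
In an adjoint step, $P_j'$ is fixed and annihilates $x_{j-1}$. In a tangent step, $Q_j'$ is fixed and annihilates $x_j$. In both cases, (8) gives $\mathbb EY_j\le\mu d_j'$.

Given the old history, the sequence $(u_i)$ has the law of the recursion
$$
u_i=M_iu_{i-1}+\|P_iu_{i-1}\|\,\theta_i .
$$
The $\theta_i$ are independent and uniform on the unit spheres of the spaces $\operatorname{range}Q_i$, and the second term is absent for complete layers. The right side is 1-Lipschitz in $u_{i-1}$ and in $\theta_i$. Hence $Y_j$ is 2-Lipschitz in each $\theta_i$.

We use two standard inequalities [1]. A 2-Lipschitz function on the unit sphere of $\mathbb R^d$, $d\ge2$, has variance at most $4/(d-1)$ (Poincaré). The variance of a function of independent variables is at most the sum of its expected variances in each variable (Efron–Stein). Since $d_i\ge\eta n\ge2$ for open layers, we obtain $\operatorname{Var}Y_j\le8q/(\eta n)$. Consequently,
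$$
\mathbb E\max_j\big|\,\mathbb E[Y_j\mid\text{new history}]-\mathbb EY_j\big|\le\Big(\sum_j\operatorname{Var}Y_j\Big)^{1/2}\le\frac{3q}{\sqrt{\eta n}} .
$$
As $d_j'\ge\eta n$, the positive part of the increment of $n\mu$ has mean at most $3q\eta^{-3/2}n^{-1/2}$. Summing over the $2R$ steps gives
$$
\mathbb E\max_s n\mu^{(s)}\le1+6qR\,\eta^{-3/2}n^{-1/2}=1+6\eta .
$$
Lemma 3.2 and (4) bound the sum in the theorem by $\frac{1+6\eta}{1-\eta}\cdot\frac{K+qR}{n}$. Finally, $\frac{1+6\eta}{1-\eta}\le1+14\eta$ for $\eta\le1/2$. ∎

The norms $\|x_j\|$ are nonincreasing in $j$. Hence (6) and Theorem 3.1 give $\alpha\le4\rho$. Together with Theorem 2.1, they also give the limits in the main result.

**Example.** Mean squared error $1/2$ requires $K\ge n(q-R)/8$. Saving a single round thus takes at least $n/8$ calls. For the exact gradient and $\eta\le1/2$, the least possible $K$ satisfies
$$
\frac{n(q-R)}{1+14\eta}-qR\ \le\ K\ \le\ n(q-R)+R .
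$$
In wide networks, the asymptotically cheapest way to save $q-R$ rounds is to form $q-R$ Jacobians in full.

## 4 Limited-Round Parallel Backpropagation

The LIMITED-ROUND problem concerns $R<q/3$. The schedule of Theorem 2.1 then needs several anchors, and their losses multiply. We show that no schedule avoids this.

**Theorem 4.1.** *Every $(R,K)$-schedule, with any $1\le R<q$, satisfies*
$$
\mathbb E\|x_q\|^2\le\min\{(1200\rho)^m,\ (44R\rho)^{\lceil m\rceil}\}.
$$
*For schedules that use only adjoints, the bound holds with $2m$ in place of $m$.*

A schedule may query arbitrary linear combinations of earlier answers, so it need not follow a bracketing. We nevertheless associate with each history a probability distribution over splittings of the chain. A step acts on it through the three operations in the recurrence of [18]: a subchain is extended by an adjoint, extended by a tangent, or joined to its neighbor.

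Take $\kappa=1/4$. Put $D_0=u_0u_0^T$, $D_i=Q_i/d_i$ for open $i$, and $P_{q+1}=I$. The *nodes* are $0$, the open layers, and $q+1$. For nodes $i<j$, define
$$
p(i,j)=\operatorname{tr}\big(P_jM_{j-1,i}D_iM_{j-1,i}^T\big)\ge0 .
$$
For $j\le q$ we have $\operatorname{tr}(P_jX)=\operatorname{tr}X-\operatorname{tr}(M_jXM_j^T)$, and $P_j=0$ for complete layers. Telescoping gives $\sum_{j>i}p(i,j)=1$. Thus $p$ defines a Markov chain from $0$ to $q+1$. We call its interior nodes *splits*. The path with no split has probability $\|x_q\|^2$.

From (7) and $d_i\ge3n/4$,
$$
\sum_{i<j,\ i\text{ open}}M_{j-1,i}D_iM_{j-1,i}^T\preceq\frac4{3n}I. \tag{9}
$$

**Lemma 4.2.** *Started at an open layer, the chain visits any given later node $j$ with probability at least $2/3$.*

*Proof.* The claim is trivial for $j=q+1$. Otherwise, the probability of jumping over $j$ from an open layer $h<j$ is
$$
\operatorname{tr}\big((I-P_j)M_{j-1,h}D_hM_{j-1,h}^T\big).
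$$
By (9) and $\operatorname{tr}(I-P_j)\le n/4$, the sum of these probabilities over $h$ is at most $1/3$. ∎

After $t$ adjoint steps, assign to the edges the lengths
$$
\ell(i,j)=j-i-1\quad(i\ge1),\qquad \ell(0,j)=\max\{j-1-t,\,0\}.
$$
The second definition discounts the progress of ordinary backpropagation. A *weight* is a nondecreasing function $\varphi$ on the nonnegative integers with $\varphi(0)=1$ and $\varphi(a+b)\le\varphi(a)\varphi(b)$. Define
$$
Z(\varphi)=\sum_{\text{paths}}\ \prod_{(i,j)\in\text{path}}p(i,j)\,\varphi(\ell(i,j)).
$$

**Lemma 4.3.** *Let $\delta\ge0$, and let the weights $\varphi'\le\varphi$ satisfy $\varphi'(\ell+1)\le\varphi(\ell)+\delta$ for all $\ell\ge0$. For a step of total rank $r$,*
$$
\mathbb E[Z'(\varphi')\mid\text{old history}]\le e^{2\delta r/n}Z(\varphi).
$$

*Proof.* The argument has three parts.

*(a) The expected new distribution.* Define the linear maps
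$$
\mathcal K_j(X)=M_jXM_j^T,\qquad \mathcal S_j(X)=\operatorname{tr}(P_jX)D_j,
$$
with $\mathcal S_j=0$ for complete layers. The probability of a set $T$ of splits is obtained by applying to $D_0$, for $j=1,\dots,q$ in turn, the map $\mathcal S_j$ if $j\in T$ and $\mathcal K_j$ otherwise, and then taking the trace.

This expression is multilinear in the maps. Given the old history, the new maps of different layers are independent. We may therefore average them separately. For a layer that is open before the step, (3) and (5) give
$$
\begin{aligned}
\text{adjoint:}\quad&\mathbb E\mathcal K_j'(X)=\mathcal K_j(X)+\operatorname{tr}(B_jX)D_j,&\mathbb E\mathcal S_j'(X)&=\operatorname{tr}((P_j-B_j)X)D_j,\\
\text{tangent:}\quad&\mathbb E\mathcal K_j'(X)=\mathcal K_j(X)+\operatorname{tr}(P_jX)\frac{A_j}{d_j},&\mathbb E\mathcal S_j'(X)&=\operatorname{tr}(P_jX)\frac{Q_j-A_j}{d_j}.
\end{aligned}
$$
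These formulas also hold when the step completes the layer. Define
$$
f(i,j)=\begin{cases}\operatorname{tr}(B_jM_{j-1,i}D_iM_{j-1,i}^T)&\text{in an adjoint step},\\[2pt]
\operatorname{tr}(P_jM_{j-1,i}A_iM_{j-1,i}^T)/d_i&\text{in a tangent step},\end{cases}
$$
with $B_{q+1}=0$ in the first case and $f(0,j)=0$ in the second. Then $0\le f\le p$.

Expanding the averaged maps shows that the expected new distribution is generated as follows. Draw an old path. Mark each of its edges $(i,j)$ independently with probability $f(i,j)/p(i,j)$. In an adjoint step, delete the head $j$ of each marked edge. In a tangent step, delete its tail $i$.

Moreover,
$$
\sum_{i\ge1}\sum_{j>i}f(i,j)\le\frac{4r}{3n}. \tag{10}
$$
For an adjoint step, this follows from (9). For a tangent step, it follows from $\sum_jf(i,j)=\operatorname{rank}A_i/d_i$.

*(b) The effect on lengths.* A new edge is a concatenation of old edges and deleted splits. Charge each deleted split to the marked edge that deleted it. That edge belongs to the same concatenation, and it now contributes length $\ell+1$ instead of $\ell$.

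The edge leaving $0$ can be marked only in an adjoint step. In that case $t$ grows by one and cancels the charge.

Monotonicity and submultiplicativity now bound the product of the new weights by a product over the old edges. Each marked edge with $i\ge1$ contributes $\varphi'(\ell+1)$, and every other edge contributes $\varphi'(\ell)$. For $i\ge1$, summing over the mark gives
$$
(p-f)\varphi'(\ell)+f\varphi'(\ell+1)\le p\,\varphi(\ell)+\delta f .
$$
Hence $\mathbb EZ'(\varphi')$ is at most the path sum whose edge values are $p\varphi(\ell)+\delta f$ for $i\ge1$ and $p\varphi(\ell)$ for $i=0$.

*(c) Removing the perturbation.* Start from the edge values $p\varphi(\ell)$, and add the terms $\delta f(i,j)$ one at a time. All edge values remain at least $p$ throughout.

At a given stage, let $I_i$ be the path sum from $0$ to $i$, and let $O_j$ be the path sum from $j$ to $q+1$. Adding $\delta f(i,j)$ increases the total by $\delta f(i,j)I_iO_j$. By Lemma 4.2, the path sum from $i$ to $j$ is at least $2/3$. The current total is therefore at least $\frac23I_iO_j$.

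Each addition thus multiplies the total by at most $1+\frac32\delta f(i,j)$. By (10), the product of these factors is at most $e^{2\delta r/n}$. ∎

*Proof of Theorem 4.1.* There are $S=2R$ steps. Suppose that consecutive members of a sequence of weights $\varphi_0,\dots,\varphi_S$ satisfy the hypothesis of Lemma 4.3 with a common $\delta$. Then
$$
Z(\varphi_s)\exp\big(-2\delta(r_1+\dots+r_s)/n\big),
$$
evaluated after step $s$, is a supermartingale. Its initial value is 1, because initially every layer is a split.

By (4), $\sum_sr_s\le4K$. At the end, the path with no split contributes $\varphi_S(q-R)\|x_q\|^2$ to $Z$. Hence
$$
\mathbb E\|x_q\|^2\le\frac{e^{8\delta K/n}}{\varphi_S(q-R)}. \tag{11}
$$
We make two choices of weights, using $m=(q-R)/S$ and $K/n=S\rho m$.

*First choice.* We may assume $\rho<1/8$, since the first bound is trivial otherwise. Put $\lambda=\ln(1/(8\rho))>0$ and
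$$
\lambda_s=\max\{\lambda+\ln(s/S),\ \lambda/2\},\qquad w_0=\frac{2S}{\lambda^2},\qquad w_s=w_{s-1}+\frac1{\lambda_s}.
$$
Take $\varphi_s(\ell)=e^{\ell/w_s}$. The number $(\ell+1)/w_s$ is the convex combination of $\ell/w_{s-1}$ and $\lambda_s$ with coefficients $w_{s-1}/w_s$ and $1/(\lambda_sw_s)$. Convexity of the exponential gives
$$
\varphi_s(\ell+1)\le\varphi_{s-1}(\ell)+\frac{e^{\lambda_s}}{\lambda_sw_s}.
$$
The $\lambda_s$ are nondecreasing, so $\lambda_sw_s\ge\lambda_sw_0+s$. There are two cases.

- If $\lambda_s=\lambda+\ln(s/S)$, the last term is at most $e^{\lambda_s}/s=e^\lambda/S$.
- If $\lambda_s=\lambda/2$, it is at most $\lambda e^{\lambda/2}/S\le e^\lambda/S$.

So $\delta=e^\lambda/S$ is admissible, and $8\delta K/n=m$.

Next, $1/\lambda_s\le1/\lambda+2\ln(S/s)/\lambda^2$ and $\sum_s\ln(S/s)\le S$. It follows that $w_S\le S(\lambda+4)/\lambda^2$, and hence $S/w_S\ge\lambda-4$. Inequality (11) gives
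$$
\mathbb E\|x_q\|^2\le e^{m(5-\lambda)}=(8e^5\rho)^m\le(1200\rho)^m .
$$

*Second choice.* Put $\Lambda=\lceil m\rceil n/(8K)$. Since $1/\Lambda\le8S\rho$, we may assume $\Lambda\ge1$. Take $\varphi_0(\ell)=\Lambda^{2\ell}$ and $\varphi_s(\ell)=\Lambda^{\lceil\ell/s\rceil}$ for $s\ge1$.

For $\ell\ge1$ we have $\varphi_s(\ell+1)\le\varphi_{s-1}(\ell)$. For $\ell=0$ we have $\varphi_s(1)=\Lambda$. So $\delta=\Lambda$ is admissible, and (11) gives
$$
\mathbb E\|x_q\|^2\le(e/\Lambda)^{\lceil m\rceil}\le(8eS\rho)^{\lceil m\rceil}\le(44R\rho)^{\lceil m\rceil}.
$$

A schedule that uses only adjoints has $S=R$ steps. The same proof then applies with $(q-R)/S=2m$. ∎

This completes the proof of (1).

**Example.** The adjoint-only bound is matched by the construction of Theorem 2.1 with blocks of $R$ layers. For $2q\le K\le n(q-R)$, the optimal accuracies are as follows. The implied constants do not depend on $n$ or $R$.

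| Depth $q$ | Tangents and adjoints | Adjoints only |
|---|---|---|
| $2R$ | $\Theta(\rho)$ | $\Theta(\rho)$ |
| $3R$ | $\Theta(\rho)$ | $\Theta(\rho^2)$ |
| $5R$ | $\Theta(\rho^2)$ | $\Theta(\rho^4)$ |
| $7R$ | $\Theta(\rho^3)$ | $\Theta(\rho^6)$ |

Tangents therefore help even though the target is a single gradient.

The same bounds govern unbiased estimators. If $\hat g$ is unbiased on all orthogonal chains, then
$$
1=\mathbb E\langle\hat g,x_q\rangle\le\big(\mathbb E\|\hat g\|^2\,\mathbb E\|x_q\|^2\big)^{1/2}.
$$
Its worst-case second moment is thus at least the reciprocal of the right side of (1). The estimate of Theorem 2.1, multiplied by $(n/k)^{\lceil m\rceil}$, is unbiased and has second moment at most $(n/k)^{\lceil m\rceil}$.

## 5 Variable-Width Parallel Backpropagation

Let $U_j\in\mathbb R^{n_j\times n_{j-1}}$ be arbitrary, with $n_0=1$ for the scalar loss and $u_0=1$. The VARIABLE-WIDTH problem asks for the least $K$ such that some $(R,K)$-schedule returns $g$ exactly, with probability one, on every chain. Denote this value by $K^*(R)$.

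Adapting the dynamic program of [18] to a limit on rounds, set $C_R(0)=0$ and
$$
C_R(j)=\min_{\substack{0\le i\le c\le j,\ i<j\\ c-i\le R,\ j-c\le R}}\big\{C_R(i)+(j-i)\,n_c\big\}. \tag{12}
$$
The table can be filled in $O(qR^2)$ operations.

**Theorem 5.1.** *For all widths and all $R\ge1$,*
$$
\tfrac1{16}\,C_{4R}(q)\le K^*(R)\le C_R(q).
$$

*Proof.* For the upper bound, evaluate (2) with $Y=I_{n_c}$ on all blocks of an optimal solution of (12).

For the lower bound, partition the chain into an initial block of $b<4R$ layers, followed by full blocks of $4R$ layers. Let $\nu_\beta$ be the least width among the cuts of full block $\beta$, including its two ends. Anchor the initial block at cut $0$ and each full block at its narrowest cut. This shows that
$$
C_{4R}(q)\le b+\sum_\beta4R\nu_\beta. \tag{13}
$$

Fill block $\beta$ with independent Haar matrices of order $\nu_\beta$, padded with zeros. Multiply its first matrix from the right by $e_1e_1^T$. Fill the initial block with matrices $\pm e_1e_1^T$ having independent uniform signs.

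Let $\gamma_\beta$ be the $(1,1)$ entry of the product in block $\beta$. The first coordinate of $g$ is the product of the signs and all $\gamma_\beta$. These factors are almost surely nonzero. Hence each layer of the initial block must almost surely receive a call.

Fix a full block and condition on all other blocks. A call on one of its layers can be simulated by one call on the underlying Haar matrix. We obtain an $R$-round schedule, with $N_\beta$ calls, that determines $\gamma_\beta$ almost surely. Apply Section 2 to it with $\kappa=1/2$ and the Haar matrices relabeled $U_1,\dots,U_{4R}$. Put $u_0=v_{4R}=e_1$ and $v_{j-1}=U_j^Tv_j$. For every $j$,
$$
\gamma_\beta=v_j^TM_ju_{j-1}+v_j^TH_ju_{j-1}.
$$
Condition on the final history and on all $U_i$ with $i\ne j$. If layer $j$ is open, (5) shows that $\gamma_\beta$ has variance
$$
\|Q_jv_j\|^2\,\|P_ju_{j-1}\|^2/d_j .
$$
This variance must vanish. So for every layer, open or complete, almost surely $\|M_ju_{j-1}\|=1$ or $\|M_j^Tv_j\|=1$. Therefore
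$$
4R\le\sum_j\mathbb E\|M_ju_{j-1}\|^2+\sum_j\mathbb E\|M_j^Tv_j\|^2 .
$$
By Lemma 3.2 and (4), the first sum is at most $R+4\,\mathbb EN_\beta/\nu_\beta$. The same bound holds for the second sum, by applying the lemma to the transposed chain, where the two kinds of step exchange roles.

Hence $\mathbb EN_\beta\ge R\nu_\beta/4$. Summing over all blocks and comparing with (13) proves the claim. ∎

**Example.** Suppose that $n_1,\dots,n_q\ge w$ and $R\le q/8$. Only the first block in (12) can be anchored at cut $0$. Thus $C_{4R}(q)\ge w(q-4R)$, and $K^*(R)\ge wq/32$. Interfaces of width $w$, as in [14], allow parallel backpropagation at about $w$ times the usual work. In the matrix-free model this overhead is necessary up to a constant.

## 6 Case Study

Residual layers have the form $U_j=I+E_j$ with $\|E_j\|\le h\le1$. Put $\tau=hq$ and return to a uniform width $n$, assumed even. Highway backpropagation [10] starts from $u_j^{(0)}=u_0$ and iterates
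$$
u_j^{(t+1)}=u_0+\sum_{i\le j}E_iu_{i-1}^{(t)},
$$
using $q$ calls per round. After $R$ rounds, it has summed all ordered products with at most $R$ factors $E_i$. Its error is at most $\sum_{k>R}\tau^k/k!$, which is at most $2^{-R}$ for $R\ge2e\tau$.

**Theorem 6.1.** *If an $(R,K)$-schedule has mean squared error at most $1/2$ on all orthogonal chains with $\|U_j-I\|\le h$, then*
$$
R\ge\lfloor\tau/3\rfloor-32K/n .
$$

*Proof.* Let $L=\lceil\pi/(2h)\rceil\le3/h$ and $\theta=\pi/(2L)\le h$. For a Haar matrix $O$ of order $n/2$, put
$$
J=\begin{pmatrix}0&-O^T\\O&0\end{pmatrix},\qquad U=\cos\theta\,I+\sin\theta\,J .
$$
The matrix $U$ is orthogonal, and $\|U-I\|\le\theta\le h$. Also $U^L=J$, which maps $(x,0)$ to $(0,Ox)$.

Concatenate $q'=\lfloor q/L\rfloor\ge\lfloor\tau/3\rfloor$ stages, each consisting of $L$ copies of such a $U$. Use independent matrices $O$, and exchange the two halves of the coordinates in alternate stages. Fill the remaining layers with identities, and let $u_0$ lie in the first half. The gradient is then a product of $q'$ Haar matrices applied to a unit vector.

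One call on $U$ is simulated by two simultaneous calls on $O$. If $R<q'$, Theorem 3.1 with width $n/2$ and budget $2K$ gives
$$
\frac12\le\frac{16K}{n(q'-R)},
$$
which implies the claim. If $R\ge q'$, the claim is immediate. ∎

Let $\tau\ge1$, and let $n/q$ exceed a sufficiently large constant. The highway iteration reaches constant accuracy with $O(\tau)$ rounds and $O(q\tau)$ calls. By Theorem 6.1, every method with that budget needs $\Omega(\tau)$ rounds. In this regime the sequential depth of backpropagation is of order $hq$.

## 7 Conclusion and Outlook

For black-box layers, backward locking can be removed only by paying for the width. Each round saved costs a number of calls proportional to $n$, and the accuracy obtainable with fewer calls decays exponentially in $q/R$. Mixed-mode bracketing attains the optimal exponent. With variable widths, anchoring blocks at narrow cuts is optimal up to constant factors. Three matters remain outside these results.

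**Structured Jacobians.** The lower bounds are worst-case statements about access through tangents and adjoints. They allow unlimited side computation, including predictors trained on data independent of the current Jacobians. They do not cover methods that read the weights directly or exploit Jacobians that persist across training steps.

**Sharp constants.** For noninteger $m>1$, inequality (1) determines the exponent of $\rho$ but not the optimal dependence on $R$. For $q>3R$, the exact infinite-width limit of $\alpha$ remains open.

**Computational graphs.** Skip connections can be absorbed into a chain by widening its cuts, at the price of treating known structure as unknown. A counterpart of Theorem 5.1 for general directed acyclic graphs would need a parallel form of the elimination techniques of [17].
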